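# Graph-Cover Pseudocodewords of 3-Dimensional Turbo Codes via the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosnes, Helmling, and Graell i Amat proved that the graph-cover pseudocodewords of a 3-dimensional turbo code (3D-TC) are exactly the rational points of its linear programming (LP) decoding polytope, and that all vertices of this polytope are rational. We give a short, self-contained proof of both statements. We round down the multiples of a feasible flow, which may be irrational, and subtract two roundings that violate the LP constraints by the same amounts. The difference counts the trellis edges of a codeword in a finite cover. This one construction handles both rational points and vertices, without Carathéodory's theorem, Cramer's rule, or any result on rational polyhedra.

**Index Terms.** 3-dimensional turbo codes, graph cover, linear programming decoding, pigeonhole principle, pseudocodewords.

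## I. Introduction

A turbo code [1] encodes the same information twice, in two different orders. The 3-dimensional turbo code (3D-TC) [2] passes some of the resulting parity bits through a third encoder in order to lower the error floor. Codes of this kind can be decoded by Feldman's linear programming (LP) relaxation [3], which sends a unit flow through each constituent trellis and requires the flows to agree on shared bits. The feasible region can have fractional vertices, and graph covers give these vertices a combinatorial meaning.

For low-density parity-check codes, Vontobel and Koetter [4] identified the rational points of the LP polytope with the averages of codewords in finite covers of the Tanner graph. Rosnes [5] stated the analogue for conventional turbo codes. Rosnes, Helmling, and Graell i Amat proved it for 3D-TCs, together with the rationality of the vertices [6, Prop. 2]. Related correspondences are known for nonbinary codes [7] and for general factor graphs [8, Thm. 25], [9]. In the last two, the starting point is a full vector of local marginals that is assumed to be rational.

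The 3D-TC polytope is a projection, and a point of it does not come with a rational flow. The proof in [6, App. B] therefore first lifts vertices through the projection and invokes the rationality of vertices of rational polyhedra. It then treats other rational points by Carathéodory's theorem and Cramer's rule, clears denominators, and applies the flow decomposition theorem. One can shorten this route by choosing a vertex of the fiber over the given point, but that still rests on the existence and rationality of vertices.

In this paper, we go directly from an arbitrary feasible flow $\mathbf f$ to a cover. The cover is read off from the integer vector
$$\lfloor k\mathbf f\rfloor-\lfloor l\mathbf f\rfloor,$$
where $l<k$ are supplied by the pigeonhole principle. Rationality of the vertices becomes an output of this construction, whereas the earlier proof needs it as an input.

The ingredients have precedents. Matching equal bits to obtain a cover is the idea of [4], also used in [6], and our reordering of edge lists is flow decomposition in the easy case of a layered network. The pigeonhole step is a variant of Dirichlet's argument for simultaneous approximation. Frank and Tardos [10] used such approximation to replace vectors by integer vectors with the same small linear relations, and Eisenbrand and Weismantel [11] obtain integer solutions from repeated partial sums. Our contribution is to use this step in place of the entire polyhedral part of the proof.

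Sections II and III define the code and its polytope. Section IV defines covers and states the results, and Section V concludes. The proofs are in the appendices, and the main one is contained in Appendix A.

## II. Coding Scheme

A 3D-TC $C$ is built from three binary rate-1 convolutional encoders $C_{\rm a}$, $C_{\rm b}$, and $C_{\rm c}$, each started in the zero state. The $K$ information bits enter $C_{\rm a}$ and, after an interleaver $\Pi$, also $C_{\rm b}$. A fraction $\lambda$ of the $2K$ parity bits enters $C_{\rm c}$ through a second interleaver $\Pi_{\rm c}$. These $2\lambda K$ bits are *hidden*. The codeword consists of the information bits, the other parity bits, and the output of $C_{\rm c}$. We give its bits the positions $0,\dots,N-1$, and the hidden bits the positions $N,\dots,N+2\lambda K-1$.

For ${\rm x}={\rm a},{\rm b},{\rm c}$, the trellis $T_{\rm x}$ of $C_{\rm x}$ has state sets $V_{{\rm x},0},\dots,V_{{\rm x},I_{\rm x}}$ and sections $E_{{\rm x},0},\dots,E_{{\rm x},I_{\rm x}-1}$. An edge of $E_{{\rm x},t}$ runs from $V_{{\rm x},t}$ to $V_{{\rm x},t+1}$ and assigns values to the input bit and the parity bit of step $t$. A *path* consists of one edge from each section, with each edge starting where the previous one ends. The paths of $T_{\rm x}$ describe the input-output pairs of $C_{\rm x}$.

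Every position $j$ occurs in one or two of the trellises, in a single section of each. Let ${\rm x}(j)$ index the first such trellis in the order a, b, c. If there is a second, we call $j$ *shared* and denote the second index by ${\rm x}'(j)$. The shared positions are those of the information bits and the hidden bits.

## III. LP Decoding of 3D-TCs

Let $E$ be the disjoint union of the three edge sets. For $\mathbf f\in\mathbb R^E$ and a position $j$ occurring in $T_{\rm x}$, let $y_j^{\rm x}(\mathbf f)$ be the sum of $f_e$ over the edges of $T_{\rm x}$ that assign the value 1 to position $j$. A flow $\mathbf f\ge\mathbf 0$ is *feasible* if

$$\sum_{e\in E_{{\rm x},0}}f_e=1\qquad\text{for }{\rm x}={\rm a},{\rm b},{\rm c},\tag{1}$$

$$\sum_{e\text{ enters }v}f_e=\sum_{e\text{ leaves }v}f_e\qquad\text{for all }v\in V_{{\rm x},t}\text{ with }0<t<I_{\rm x},\tag{2}$$

$$y_j^{{\rm x}(j)}(\mathbf f)=y_j^{{\rm x}'(j)}(\mathbf f)\qquad\text{for all shared }j.\tag{3}$$

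Write (1)–(3) as $A\mathbf f=\mathbf s$, and define $B$ by $(B\mathbf f)_j=y_j^{{\rm x}(j)}(\mathbf f)$ for $0\le j<N$. All entries of $A$, $B$, and $\mathbf s$ are integers. The LP decoder minimizes a linear cost over the polytope

$$\dot{\mathcal Q}_{\Pi,\Pi_{\rm c}}=\{B\mathbf f:\ \mathbf f\ge\mathbf 0,\ A\mathbf f=\mathbf s\}.\tag{4}$$

This is the polytope of [6, Sec. III]. The formulation there sets each $y_j^{\rm x}(\mathbf f)$ equal to an auxiliary variable $\tilde y_j$, and eliminating these variables gives (3). It also bounds all variables by 1. These bounds hold automatically, because (1) and (2) give every section total flow 1.

As usual, a *vertex* is a point of the polytope that does not lie strictly between two distinct points of it.

## IV. Finite Graph Covers

The factor graph of $T_{\rm x}$ is a chain whose valid configurations are the paths of $T_{\rm x}$. The factor graph of $C$ joins the three chains by one link for each shared position. A *degree-$m$ cover* [6, Sec. IV] consists of $m$ copies of each chain, with the $m$ copies of link $j$ attached according to a permutation $\pi_j$ of $\{1,\dots,m\}$.

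A codeword of the cover is therefore given by $m$ paths in each trellis that satisfy the following matching condition.

> **(M)** For every shared $j$ and every $i$, the $i$th path of $T_{{\rm x}(j)}$ and the $\pi_j(i)$th path of $T_{{\rm x}'(j)}$ assign the same value to position $j$.

For $0\le j<N$, let $\omega_j$ be the fraction of the $m$ paths of $T_{{\rm x}(j)}$ that assign 1 to position $j$. The vector $\boldsymbol\omega$ is a *graph-cover pseudocodeword of degree $m$*. Let $\mathcal P_{\Pi,\Pi_{\rm c}}$ be the set of these vectors over all finite covers.

**Proposition 1.** *For every 3D-TC:*

1. $\dot{\mathcal Q}_{\Pi,\Pi_{\rm c}}\cap\mathbb Q^N=\mathcal P_{\Pi,\Pi_{\rm c}}$.
2. *Every vertex of $\dot{\mathcal Q}_{\Pi,\Pi_{\rm c}}$ lies in $\mathcal P_{\Pi,\Pi_{\rm c}}$, and so has rational entries.*

*Proof:* See Appendix A. ∎

This is [6, Prop. 2], whose one-to-one correspondence is the equality in part 1. Our proof uses neither linearity nor any particular choice of encoders, interleavers, or $\lambda$. It applies unchanged to any finite family of finite trellises with binary labels, provided that each position occurs in one or two trellises, once in each. This includes conventional turbo codes.

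For linear encoders, such as those of a 3D-TC, Proposition 1 also yields the other basic property of the polytope established in [6, Prop. 1].

**Proposition 2.** *The polytope of a 3D-TC $C$ is proper, that is, $\dot{\mathcal Q}_{\Pi,\Pi_{\rm c}}\cap\{0,1\}^N=C$. It is also $C$-symmetric, that is, it is mapped into itself by $\mathbf y\mapsto|\mathbf y-\mathbf c|$ (taken entrywise) for each $\mathbf c\in C$.*

*Proof:* See Appendix B. ∎

## V. Conclusion

Both parts of the graph-cover characterization of the 3D-TC polytope follow from one difference of two rounded flows. If the given point is rational, the pigeonhole principle lets this difference reproduce it exactly. If the point is a vertex, it is reproduced because what remains of the flow is again feasible after scaling. The argument proves that a cover exists and makes no attempt to minimize its degree.

## Appendix A: Proof of Proposition 1

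We first express the definition of a cover in terms of edge counts.

**Lemma 1.** *Let $m$ be a positive integer. A vector $\boldsymbol\omega$ is a graph-cover pseudocodeword of degree $m$ if and only if $m\boldsymbol\omega=B\mathbf g$ for some integer vector $\mathbf g\ge\mathbf 0$ with $A\mathbf g=m\mathbf s$.*

*Proof:* Given a cover codeword, let $g_e$ count its paths through $e$. Each trellis has $m$ paths, and a path that enters an inner state also leaves it. By (M), the two sides of each shared position have equally many ones. Thus $A\mathbf g=m\mathbf s$, and $B\mathbf g=m\boldsymbol\omega$ by definition.

Conversely, given $\mathbf g$, make one list for each section, containing each of its edges $e$ exactly $g_e$ times. The first list of each trellis has $m$ entries. By (2), the end states in one list are a rearrangement of the start states in the next. Working from left to right, reorder each list so that its $i$th edge starts where the $i$th edge of the previous list ends. The $i$th entries then form a path, for $i=1,\dots,m$.

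By (3), the two lists carrying a shared position $j$ have equally many ones in that position. Both have length $m$, so some permutation $\pi_j$ matches their bit values. This gives (M), and the resulting pseudocodeword is $B\mathbf g/m$. ∎

*Proof of Proposition 1:* By Lemma 1, each element of $\mathcal P_{\Pi,\Pi_{\rm c}}$ is the image under $B$ of a rational feasible flow $\mathbf g/m$. It is therefore a rational point of the polytope. It remains to take $\mathbf y=B\mathbf f$, with $\mathbf f$ feasible, and show that $\mathbf y\in\mathcal P_{\Pi,\Pi_{\rm c}}$ whenever $\mathbf y$ is rational or a vertex.

For $k=1,2,\dots$, let $\mathbf r_k=\lfloor k\mathbf f\rfloor-k\mathbf f$, where the floor is taken entrywise. The entries of $\mathbf r_k$ lie in $(-1,0]$, so the two sequences

$$A\mathbf r_k=A\lfloor k\mathbf f\rfloor-k\mathbf s,\qquad B\mathbf r_k=B\lfloor k\mathbf f\rfloor-k\mathbf y$$

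are bounded. The first is integral and hence takes finitely many values. If $\mathbf y$ is rational, the second has a fixed common denominator and also takes finitely many values. By the pigeonhole principle, there are $1\le l<k$ such that $A\mathbf r_k=A\mathbf r_l$ and, if $\mathbf y$ is rational, also $B\mathbf r_k=B\mathbf r_l$. Put $m=k-l$ and

$$\mathbf g=\lfloor k\mathbf f\rfloor-\lfloor l\mathbf f\rfloor=m\mathbf f+\mathbf r_k-\mathbf r_l.\tag{5}$$

The first expression shows that $\mathbf g$ is integral with $\mathbf 0\le\mathbf g\le k\mathbf f$. The second shows that $A\mathbf g=m\mathbf s$. By Lemma 1, $\boldsymbol\omega=B\mathbf g/m$ lies in $\mathcal P_{\Pi,\Pi_{\rm c}}$.

If $\mathbf y$ is rational, then (5) gives $B\mathbf g=m\mathbf y$, so $\mathbf y=\boldsymbol\omega$.

If $\mathbf y$ is a vertex, consider $\mathbf f'=(k\mathbf f-\mathbf g)/l$. It is nonnegative and satisfies $A\mathbf f'=\mathbf s$, so it is feasible. Then

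$$\mathbf y=\frac mk\,\boldsymbol\omega+\frac lk\,B\mathbf f'$$

is a convex combination, with positive weights, of two points of the polytope. Again $\mathbf y=\boldsymbol\omega$. ∎

## Appendix B: Proof of Proposition 2

Every codeword is a pseudocodeword of degree 1 and hence lies in the polytope. Conversely, by Proposition 1, a binary point $\mathbf y$ of the polytope comes from a cover codeword. Since $\mathbf y$ is binary, all paths of $T_{\rm a}$ have the same input, and by (M) so do all paths of $T_{\rm b}$. The input determines the parity bits, so (M) also gives all paths of $T_{\rm c}$ the same input. One path from each trellis therefore forms a codeword of $C$, and this codeword is $\mathbf y$.

Now fix $\mathbf c\in C$ and extend it by its hidden bits. Add the corresponding bits, modulo 2, to the labels of every path in a cover codeword. By linearity the new labels again describe paths, and (M) is preserved. This changes $\boldsymbol\omega$ into $|\boldsymbol\omega-\mathbf c|$. By Proposition 1, the map $\mathbf y\mapsto|\mathbf y-\mathbf c|$ thus sends every vertex into the polytope. The map is affine on $[0,1]^N$, and a polytope is the convex hull of its vertices, so the claim follows. ∎
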